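# The Price of Not Walking Back: Relay Skipping in Impromptu Deployment of a Wireless Network along a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent deploys wireless relays along a line, guided by link measurements. He obtains a cheaper network if he may explore several locations and return to the best one (*explore-forward*) than if he must decide on the spot (*pure as-you-go*). We ask how much of this advantage he can recover, without walking back, by placing spare relays that the final route may skip. We assume light traffic and i.i.d. shadowing with a known channel law, and we compare average costs per step in the worst case over channels and parameters. Suppose that every hop costs between $1$ and $R$. We show that pure as-you-go deployment loses a factor $(0.2162\ldots+o(1))R$ as $R\to\infty$. With relay skipping, an explicit threshold rule loses at most $4\ln(2R)$, even when every spare relay is charged in full. No forward-only policy can guarantee less than $\ln R-\ln\ln R-O(1)$. If links are measured only to the last $n$ nodes, the worst-case factor is $\Theta(\ln R+R/n)$, uniformly in $n$ and $R\ge2$.

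## I. Introduction

A first responder or an aerial vehicle that lays a chain of relays may have no time to retrace its path. Chattopadhyay, Coupechoux and Kumar [1] derived optimal deployment policies both with and without retracing. They proved that explore-forward never costs more than pure as-you-go, and they found a cost ratio of about $1.5$ in their main example. In both approaches, packets pass through every relay.

The forward-only agent runs a particular risk: after passing a good location, he may find no other. A spare relay insures him against this. However, he does not know which relay the route will use, so the spare needs successors of its own, and these need insurance too. It is not clear that the number of spares can be kept small.

In this paper, we ask *whether spare relays can substitute for walking back, and at what price*. The answer depends on the cost range $R$, which is essentially the outage penalty divided by the price of a relay. For the model of [1], the worst-case cost of forward-only deployment, relative to explore-forward, is as follows.

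| Links measured to | Worst-case cost ratio |
|---|---|
| the last node | $\kappa R+O(R^{3/4})$, with $\kappa=0.2162\ldots$ |
| the last $n$ nodes | $\Theta(\ln R+R/n)$, for $R\ge 2$ |
| all nodes in range | between $\ln R-\ln\ln R-O(1)$ and $4\ln(2R)$ |
| all nodes in range, when hop costs lie in $\{1,R\}$ | $\ln R+O(\ln\ln R)$ |

Thus skipping reduces the worst-case loss from linear to logarithmic, but no fixed memory $n$ achieves this.

### A. Related Work

Relay skipping with memory $n$ was introduced in [2], which obtains the optimal policy structure and compares $n=1$ with $n=2$ numerically. Walking back was introduced in [3]. The later paper [4] sets skipping aside because its gain appeared small relative to its complexity. Ghosh et al. [5] place redundant relays to obtain two-connectivity. We know of no earlier worst-case comparison between skipping and walking back.

Our results are prophet inequalities for costs. For one choice among independent costs in $[1,R]$, Li and Wu [6] show that the optimal ratio is $\Theta(\sqrt R)$. Azar, Biran and Fiat [7] study how many choices yield a constant ratio, and Disser et al. [8] show the benefit of overlapping contracts in hiring. In these problems, offers arrive regardless of earlier decisions. Here, every offer is a link to a node already placed. Cristi and Oren [9] compare one reward-maximizing walk on a graph with a prophet.

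We use three familiar ideas. Charging a decision to the event that the prophet makes it is standard [10]. Exponential prices are standard in online routing [11]. Keeping the expected number of acceptable offers logarithmic in a cost ratio appears in [7].

### B. Organization

Section II gives the model, and Section III treats pure as-you-go deployment. Sections IV and V give algorithms for unlimited and limited memory. Section VI gives the lower bounds and completes the comparison. The proofs are in the appendices.

## II. System Model and Notation

### A. Channel Model and Hop Cost

We use the model of [1], in which traffic is light enough to ignore interference. The sink is a node at $0$, and relays may be placed at positive integers. Link lengths lie in $\mathcal U=\{A+1,\dots,D\}$, where $D=A+B$, $A\ge0$ and $B\ge1$. A link with length $u$, transmit power $\gamma$ and shadowing $w$ has outage probability
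$$Q_{out}(u,\gamma,w)=\mathbb P(\gamma c\,u^{-\eta}wH\le P_{rcv-min}).$$
Here $c,\eta>0$, and $H$ is the fading variable. The shadowing $W$ is i.i.d. across links. Both $H$ and $W$ are positive, with arbitrary laws known to the agent.

Powers come from a finite set $\mathcal S$ with smallest element $P_1$. The *hop cost* of a link of length $u$ is
$$C_u=\xi_{relay}+\min_{\gamma\in\mathcal S}\big(\gamma+\xi_{out}Q_{out}(u,\gamma,W_u)\big).$$
The variables $(C_u)_{u\in\mathcal U}$ are independent and stochastically increasing in $u$. We take $P_1+\xi_{relay}$ as the unit of cost. Then
$$1\le C_u\le R,\qquad R:=1+\frac{\xi_{out}}{P_1+\xi_{relay}}.$$

### B. Deployment Process and Related Notation

*Explore-forward deployment:* From the last node, the agent observes every $C_u$ and selects a length $U$. Write $C=C_U$. By [1, Theorems 3 and 6], the optimal cost per step $\lambda^*_{ef}$ is the minimum of $\mathbb EC/\mathbb EU$, and it is attained by any rule that selects a maximizer of $\lambda^*_{ef}u-C_u$. For such a rule we write
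$$m=\mathbb EC,\qquad \ell=\mathbb EU,\qquad \lambda^*_{ef}=m/\ell\ge1/\ell\ge 1/D.$$

*Forward-only deployment with memory $n\in\{1,2,\dots,\infty\}$:* The agent visits $t=1,2,\dots$ in order. Let $J_t$ be the set of $u\in\mathcal U$ such that $t-u$ is one of the last $n$ nodes. He measures these links, and $X_t$ denotes their smallest hop cost, with $\min\emptyset=\infty$. If $J_t\ne\emptyset$, he may place a relay at $t$. Let $I_t$ be the indicator of placement, and let $N_x=\sum_{t\le x}I_t$.

A policy may be randomized and history-dependent. It must place infinitely many relays almost surely, so consecutive nodes are at most $D$ apart. Given the past, the costs measured at $t$ have the law of $(C_u)_{u\in J_t}$.

### C. Network Cost Structure

As in [2], the route may skip relays. Let $\mathrm{Cost}_x$ be $\xi_{relay}N_x$ plus the least total power and outage cost of a path of measured links from the last node in $[0,x]$ to the sink. Attaching each relay by its cheapest link gives
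$$\mathrm{Cost}_x\le\sum_{t\le x}X_tI_t. \tag{1}$$
Our lower bounds hold for the left side of (1), and our upper bounds hold for the right side. Hence the results do not depend on whether skipped relays are charged for power and outage.

### D. Deployment Objective

Let $\lambda_n^*$ be the infimum of $\limsup_x\mathbb E\,\mathrm{Cost}_x/x$ over policies with memory $n$. It is nonincreasing in $n$. The *blind policy*, which places a relay every $D$ steps, shows that $\lambda_n^*\le R/D$.

The case $n=1$ is pure as-you-go deployment. It regenerates at each placement, so the renewal-reward theorem gives
$$\lambda_1^*=\inf_\tau \mathbb EC_\tau/\mathbb E\tau, \tag{2}$$
where $\tau$ ranges over stopping rules with values in $\mathcal U$. We study
$$\rho_n(R)=\sup\lambda_n^*/\lambda_{ef}^*,$$
where the supremum is over all channels and parameters with the given $R>1$.

## III. Pure As-You-Go Deployment

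Define
$$\kappa=\max_{\alpha>0}\frac{\alpha-1+e^{-\alpha}}{e^\alpha-1}=0.2162\ldots$$

**Theorem 1.** *For every $R>1$, we have $\kappa(R-1)\le\rho_1(R)\le\kappa R+7R^{3/4}$.*

*Proof:* See Appendix A for the upper bound and Appendix D for the lower bound.

*Remark:* The blind policy already has ratio at most $R$. In the worst case, measuring links to the last node improves this only by a constant factor.

## IV. SkipAsYouGo: Relay Skipping with Unlimited Memory

### A. Weights Derived from the Explore-Forward Policy

We first fix a way of breaking ties. Put $Z_u=\lambda^*_{ef}u-C_u$, and let $M$ be the average of the distribution functions of the $Z_u$. With independent uniform variables $\Theta_u$ on $(0,1)$, define the *scores*
$$Y_u=M(Z_u-)+\Theta_u\big(M(Z_u)-M(Z_u-)\big).$$
For a uniformly random $u$, this is the randomized probability integral transform. Hence each $Y_u$ has a density on $(0,1)$, and $Z_u=M^{-1}(Y_u)$ almost surely. In particular, $C_u$ is a nonincreasing function of $Y_u$, and $U=\arg\max_uY_u$ is an optimal explore-forward rule.

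Let $F$ be the distribution function of $Y_U$. Define
$$\Omega=\frac1{1+F(Y_U)},\qquad g_u=\mathbb E[\Omega;\,U=u],\qquad G(a)=\sum_{u>a}g_u .$$
Since $F(Y_U)$ is uniform and $1/2\le\Omega\le1$, we have
$$G(0)=\ln2,\qquad L:=\sum_{a=0}^{D-1}G(a)=\mathbb E[\Omega U]\ge\ell/2. \tag{3}$$

Explore-forward compares links that leave one node. The forward-only agent compares links that arrive at one location, and he sees only some of them. The following lemma connects the two.

**Lemma 1.** *For every $J\subseteq\mathcal U$ and every $b\ge0$,*
$$\mathbb P\Big(\min_{u\in J}C_u\le b\Big)\ge2\Big(1-e^{-\mathbb E[\Omega;\;U\in J,\;C\le b]}\Big).$$

*Proof:* See Appendix B.

### B. Policy Structure

**Algorithm 1 (SkipAsYouGo).** At location $t$, compute the *reserve*
$$v_t=\sum_{\text{nodes } i<t}G(t-i).$$
Place a relay if and only if $X_t\le Re^{-v_t}$. □

**Theorem 2.** *SkipAsYouGo is a valid policy with unlimited memory, and its average cost per step is at most $4\ln(2R)\,\lambda^*_{ef}$.*

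*Proof:* See Appendix B.

*Remark:* The reserve measures what the existing nodes still offer further along the line. When it is zero, any link is accepted. When it exceeds $\ln R$, none is. The rule needs only the $B$ precomputed weights $g_u$.

### C. On-Off Channels

Call a channel *on-off* if $C_u\in\{1,R\}$ for all $u$. This holds when there is one power level and no fading. For such channels we can remove the factor $4$. Let $U'$ be the largest $u$ with $C_u=1$, and let $U'=0$ if there is none.

**Algorithm 2 (SkipOnOff).** Put $K=\ln R+\ln\ln R$. If $R/D\le K\lambda^*_{ef}$, use the blind policy. Otherwise, compute $v_t$ with $\mathbb P(U'>a)$ in place of $G(a)$. Place a relay if $v_t=0$, or if $v_t\le K$ and $X_t=1$. □

**Theorem 3.** *For an on-off channel with $R\ge3$, SkipOnOff is a valid policy with unlimited memory, and its average cost per step is at most $(\ln R+\ln\ln R+O(1))\lambda^*_{ef}$. The implied constant is absolute.*

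*Proof:* See Appendix B.

## V. SkipAsYouGoLim: Relay Skipping with Limited Memory

With finite memory, a new relay can displace a node that is still useful. We control this loss by a placement quota.

**Algorithm 3 (SkipAsYouGoLim).** Let $2\le n<\infty$, $q=\lfloor n/2\rfloor$ and $\Lambda=qL$. If $\Lambda<6D$, use the blind policy. Otherwise, let $s$ be the largest $a\in\{1,\dots,D\}$ such that
$$qG(a-1)\ge\ln(\Lambda/a). \tag{4}$$
Divide the positive integers into consecutive periods of length $s$. Run SkipAsYouGo with $v_t$ summed over the last $n$ nodes only. Once $q$ relays have been placed in a period, stay idle until it ends. □

**Theorem 4.** *SkipAsYouGoLim is well defined and is a valid policy with memory $n$. Its average cost per step is at most $\big(8\ln(2R)+144R/n\big)\lambda^*_{ef}$.*

*Proof:* See Appendix C.

## VI. Comparison between Explore-Forward and Forward-Only Approaches

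**Theorem 5.** *For every finite $n$ and every $R>1$, we have $\rho_n(R)\ge(R-1)/(9n)$. As $R\to\infty$,*
$$\rho_\infty(R)\ge\ln R-\ln\ln R-O(1).$$
*These bounds, and the lower bound of Theorem 1, hold for any prescribed fading law and path-loss exponent, using $A=0$, one power level and two-valued shadowing.*

*Proof:* See Appendix D.

**Corollary 1.** *Uniformly in $R\ge2$ and $n\in\{1,2,\dots,\infty\}$,*
$$\rho_n(R)=\Theta(\ln R+R/n).$$

*Proof:* Combine Theorems 1, 2, 4 and 5 with $\rho_n\ge\rho_\infty\ge1$. The last inequality follows by taking $A=0$ and $B=1$. □

The separation also occurs under log-normal shadowing.

**Theorem 6.** *Restrict the supremum defining $\rho_n$ to log-normal shadowing of arbitrary variance, with one power level and no fading. It is then at least $(3-2\sqrt2)(R-1)$ for $n=1$, and it equals $\ln R+O(\ln\ln R)$ for $n=\infty$ as $R\to\infty$.*

*Proof:* See Appendix D.

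**Discussion:**

(i) A logarithmic worst-case ratio is attainable exactly when $n$ is at least of order $R/\ln R$. Experiments with small $n$ can therefore miss most of the possible gain.

(ii) At $R=10^4$, the worst-case ratio exceeds $2100$ without skipping and is below $40$ with unlimited memory.

(iii) Our hard instances have large $B$, and those of Theorem 6 also have large shadowing variance. We claim no gain for the channel measured in [1]. On a benign channel, the optimal pure as-you-go policy can cost less than SkipAsYouGo.

## VII. Conclusion

Under i.i.d. shadowing with a known channel law, spare relays replace walking back at a worst-case price logarithmic in the cost range. We have determined the order of this price for every memory size.

Two questions remain. (i) For unlimited memory, the leading constant is $1$ for on-off channels, but for general channels we have only placed it between $1$ and $4$. (ii) Our weights are computed from the channel law, and it would be useful to learn them during deployment.

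## Appendix A: Pure As-You-Go Deployment

**Proof of the upper bound in Theorem 1.** For $R<16$, the bound $\rho_1\le R$ suffices. Let $R\ge16$, $\theta=R^{1/2}$ and $\epsilon=R^{-1/4}\le1/2$. Call a length $u$ *usable* if $C_u\le\theta$. Put
$$a_u=-\ln\mathbb P(C_u>\theta),\qquad T(j)=\sum_{u>j}a_u\quad(A\le j\le D).$$
The $a_u$ are nonincreasing. Let $\tau_s$ be the first usable length above $s$, or $D$ if there is none. Then
$$\mathbb EC_{\tau_s}\le\theta+Re^{-T(s)},\qquad \tau_s\ge s+1 .$$

*Case 1: $A+1\ge\epsilon D$.* Markov's inequality gives $e^{-T(A)}\le\mathbb P(C>\theta)\le m/\theta$. Using $\tau_A$ in (2), we obtain $\lambda_1^*\le2\theta m/(\epsilon D)\le2R^{3/4}\lambda^*_{ef}$.

*Case 2: $A+1<\epsilon D$.* Take $s=\lfloor\epsilon D\rfloor\ge A+1$. If $T(s)=\infty$, then $\lambda_1^*\le\theta/(\epsilon D)\le R^{3/4}\lambda^*_{ef}$. Otherwise, put $\Sigma=\sum_{j=s}^{D-1}e^{T(j)}\ge D/2$. For $s\le j<D$, we have $\mathbb P(\tau_s>j)=e^{T(j)-T(s)}$. Hence $\mathbb E\tau_s\ge e^{-T(s)}\Sigma$, and
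$$\lambda_1^*\le\frac{\theta}{\epsilon D}+\frac R\Sigma. \tag{5}$$
If $U>j$, then either $C>\theta$ or some length above $j$ is usable. Since $m\ge1$, summing over $j$ gives
$$\frac1{\lambda^*_{ef}}=\frac\ell m\le s+\frac D\theta+\sum_{j=s}^{D-1}\big(1-e^{-T(j)}\big). \tag{6}$$

Interpolate $T$ linearly on $[s,D]$. We claim that
$$\int_s^D(1-e^{-T})\le\kappa\int_s^De^T. \tag{7}$$
Let $\psi(y)=\kappa(e^y-1)-(y-1+e^{-y})$, so that $\psi\ge0$ on $[0,\infty)$ and $\psi(0)=0$. The claim says that $\int_s^D\psi'(T)\ge0$. An interval $[u-1,u]$ with $a_u>0$ contributes
$$\frac{\psi(T(u-1))-\psi(T(u))}{a_u}.$$
These intervals come first, $1/a_u$ is nondecreasing on them, and $T=0$ at the end of the last one. Summation by parts shows that their total is nonnegative. On the remaining intervals, $T=0$ and $\psi'(T)=\kappa>0$. This proves (7).

Since $T$ is nonincreasing, (7) bounds the sum in (6) by $1+\kappa\Sigma$. Using (5), together with $1/\lambda^*_{ef}\le D$ and $s+1\le2\epsilon D$, we obtain
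$$\frac{\lambda_1^*}{\lambda^*_{ef}}\le\frac\theta\epsilon+\kappa R+\frac{R(2\epsilon D+D/\theta)}{D/2}\le\kappa R+7R^{3/4}.\qquad\square$$

## Appendix B: Relay Skipping with Unlimited Memory

**Proof of Lemma 1.** Let $F_u$ and $f_u$ be the distribution function and density of $Y_u$, so that $F=\prod_uF_u$. Choose $y_u\in[0,1]$ such that $\{C_u\le b\}=\{Y_u>y_u\}$ almost surely. Define
$$\tilde F(y)=\prod_{u\in J}F_u(\max\{y,y_u\}).$$
This function is absolutely continuous, and it satisfies $\tilde F\ge F$, $\tilde F(1)=1$ and $\tilde F(0)=\mathbb P(\min_{u\in J}C_u>b)$. Since $z/(1+z)$ increases in $z$,
$$
\begin{aligned}
\ln\frac2{1+\tilde F(0)}=\int_0^1\frac{\tilde F'}{1+\tilde F}
&=\sum_{u\in J}\int_{y_u}^1\frac{\tilde F}{1+\tilde F}\,\frac{f_u}{F_u}\\
&\ge\sum_{u\in J}\int_{y_u}^1\frac{F}{1+F}\,\frac{f_u}{F_u}
=\mathbb E[\Omega;\,U\in J,\,C\le b].
\end{aligned}
$$
The last equality holds because $f_uF/F_u$ is the density of $Y_u$ on the event $\{U=u\}$. (We read $f_u/F_u$ as $0$ where $F_u=0$.) Rearranging proves the lemma. □

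The next lemma counts relays.

**Lemma 2.** *Let $G\ge0$ be nonincreasing, let $s\ge1$, and let $\mathcal N$ be a set of nodes. Suppose that*
$$\sum_{i\in\mathcal N,\ t-s<i\le t}G(t-i)\le h\qquad\text{for every }t\in\mathcal N.$$
*Then $|\mathcal N\cap[0,x]|\,\sum_{a=0}^{s-1}G(a)\le h(x+s)$.*

*Proof.* The displayed sum can increase only at members of $\mathcal N$, so it is at most $h$ for every $t$. Add these inequalities over $0\le t<x+s$. □

**Proof of Theorem 2.** Put
$$V_t=\sum_{\text{nodes }i\le t}G(t-i),\qquad g(J)=\sum_{u\in J}g_u,\qquad \mu(J)=\mathbb E[C;\,U\in J].$$
Then $V_0=\ln2$, $V_{t-1}=v_t+g(J_t)$ and $V_t=v_t+I_t\ln2$.

*Validity.* Suppose that $V_{t-1}>0$. If $v_t=0$, then $J_t\ne\emptyset$ and the threshold is $R$, so a relay is placed. Thus $V_t>0$ for all $t$. Since $G(D)=0$, placement never stops.

*Number of relays.* A placement requires $1\le X_t\le Re^{-v_t}$, so $V_t\le\ln(2R)$ at every node. Lemma 2 with $s=D$, together with (3), gives
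$$N_x+1\le2\ln(2R)\,(x+D)/\ell. \tag{8}$$

*Cost per relay.* Define the potential $\Psi_t=2Re^{-V_t}$. Condition on the history $\mathcal F_{t-1}$, and write $J=J_t$ and $b=Re^{-v_t}$. Then $\Psi_{t-1}=2be^{-g(J)}$ and $\Psi_t=2b-bI_t$. Hence
$$X_tI_t+\Psi_t-\Psi_{t-1}=2b\big(1-e^{-g(J)}\big)-(b-X_t)^+.$$
The conditional mean of the right side is
$$\int_0^b\Big[2\big(1-e^{-g(J)}\big)-\mathbb P\big(\min_{u\in J}C_u\le y\big)\Big]dy.$$
By Lemma 1, the integrand is at most
$$2\Big(e^{-\mathbb E[\Omega;\,U\in J,\,C\le y]}-e^{-g(J)}\Big)\le2\,\mathbb E[\Omega;\,U\in J,\,C>y]\le2\,\mathbb P(U\in J,\,C>y).$$
Integrating over $y$ gives
$$\mathbb E[X_tI_t+\Psi_t-\Psi_{t-1}\mid\mathcal F_{t-1}]\le2\mu(J_t). \tag{9}$$
Each node contributes each length to at most one $J_t$. Therefore $\sum_{t\le x}\mu(J_t)\le m(N_x+1)$. Summing (9), with $\Psi_0=R$ and $\Psi_x\ge0$, we obtain
$$\mathbb E\sum_{t\le x}X_tI_t\le2m\,\mathbb E(N_x+1)+R.$$
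Now apply (8) and (1). □

**Proof of Theorem 3.** The blind case is immediate, so assume that $Dm/R<\ell/K$. If $C=1$, then $U\le U'$. Also, $\mathbb P(C=R)\le m/R$. Hence $\mathbb EU'\ge(1-1/K)\ell>0$. Validity follows as in Theorem 2, and Lemma 2 gives
$$N_x+1\le(K+1)(x+D)/\mathbb EU'.$$

Condition on the history up to a node $i$. For $t\ge i$, put $v(t)=\sum_{\text{nodes }j\le i}\mathbb P(U'>t-j)$. Let $t_0$ be the first $t>i$ with $v(t)\le K$, and let $t_1$ be the first with $v(t)=0$.

Suppose that the next relay costs $R$. Then it is placed at $t_1$, and no link of cost $1$ joins a node $j\le i$ to a location in $[t_0,t_1]$. Since $v(t_1)=0$, almost surely no such link reaches beyond $t_1$ either. The probability of this event is therefore at most
$$\prod_{\text{nodes }j\le i}\big(1-\mathbb P(U'>t_0-1-j)\big).$$
If $t_0=i+1$, the factor with $j=i$ equals $\mathbb P(U'=0)$. Otherwise, the product is at most $e^{-v(t_0-1)}\le e^{-K}$.

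We have $m\ge1+(R-1)\mathbb P(U'=0)$ and $Re^{-K}=1/\ln R$. So the next relay has conditional mean cost at most $m+1/\ln R$. Charging each node for its successor, the cost ratio is at most
$$\Big(1+\frac1{\ln R}\Big)\frac{K+1}{1-1/K}=K+O(1).\qquad\square$$

## Appendix C: Relay Skipping with Limited Memory

**Proof of Theorem 4.** Since $q\ge n/3$, (3) gives $\Lambda\ge n\ell/6$. If $\Lambda<6D$, the blind policy costs at most $R/D\le36R/(n\ell)$, which suffices. Assume now that $\Lambda\ge6D$.

*Choice of $s$.* The terms $qG(a-1)$, $1\le a\le D$, sum to $\Lambda$. Those that violate (4) sum to at most
$$\sum_{a=1}^D\ln(\Lambda/a)\le D\ln(e\Lambda/D)\le\Lambda/2 .$$
Hence $s$ exists, and
$$\sum_{a=0}^{s-1}G(a)\ge L/2\ge\ell/4. \tag{10}$$

*Validity.* Define $V_t$ and $\Psi_t$ as before, using only the last $n$ nodes in $[0,t]$. Then
$$V_{t-1}=v_t+g(J_t),\qquad V_t=v_t+I_t(\ln2-d_t).$$
Here $d_t$ is the term of the node that a placement would displace, or $0$ if there is none. That node is the oldest, so $d_t\le v_t/n$. While the agent is idle,
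$$V_t\ge qG(s-1)\ge\ln(\Lambda/s)>0. \tag{11}$$
At other locations, $v_t=0$ forces a placement as before. Thus $V_t>0$ always.

*Number of relays.* Any $s$ consecutive locations contain at most $2q\le n$ nodes. So at time $t$, all nodes in $(t-s,t]$ are still in memory. By Lemma 2 and (10),
$$N_x+1\le4\ln(2R)(x+s)/\ell.$$
Applying Lemma 2 only to the relays placed with $v_t\le h$ shows that at most $4(h+1)(x+s)/\ell$ of these lie in $[0,x]$.

*Cost.* At a location where the agent is not idle, (9) holds except for an additional increase of $\Psi$ at each placement. This increase is
$$Re^{-v_t}(e^{d_t}-1)\le\frac Rn\,v_te^{-v_t/2}.$$
Grouping placements by $h=\lceil v_t\rceil$, the total of these increases up to $x$ is at most
$$\frac{R(x+s)}{n\ell}\sum_{h\ge1}4h(h+1)e^{-(h-1)/2}\le\frac{132R(x+s)}{n\ell}.$$
By (11), an idle stretch increases $\Psi$ by at most $2Rs/\Lambda$. There is at most one such stretch per period, so these contribute at most $2R/\Lambda\le12R/(n\ell)$ per step.

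Adding the three contributions, the average cost per step is at most
$$8\ln(2R)\frac m\ell+\frac{144R}{n\ell}\le\Big(8\ln(2R)+\frac{144R}n\Big)\lambda^*_{ef}.\qquad\square$$

## Appendix D: Comparison between Explore-Forward and Forward-Only Approaches

In this appendix, $A=0$ and there is one power level.

**Lemma 3.** *Let $1\le u_0<B$. Suppose that each link of length $u>u_0$ is declared* clear *according to its shadowing, with probability $1-e^{-a_u}$, and that otherwise $\xi_{out}Q_{out}\ge R'>0$. Put $T(j)=\sum_{u>j}a_u$ for $j\ge u_0$, and assume that $\xi':=\xi_{relay}-R'u_0/B>0$. Then:*

*(a) $\lambda_1^*\ge\min\big\{1/u_0,\ R'\big/\sum_{j=u_0}^{B-1}e^{T(j)}\big\}$.*

*(b) $B\lambda_n^*\ge R'e^{-nT(u_0)}$ for finite $n$.*

*(c) $B\lambda_\infty^*\ge\beta\big(1+\ln(R'/\beta)\big)$ whenever $0<\beta\le\xi'B\big/\sum_{j\ge u_0}T(j)$.*

*Proof.* (a) For a stopping rule $\tau$, let $p$ be the probability that $\tau>u_0$ and the selected link is not clear. For $u_0\le j<B$, this happens whenever $\tau>j$ and no link longer than $j$ is clear. Hence $p\ge\mathbb P(\tau>j)e^{-T(j)}$. It follows that
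$$\mathbb E\tau\le u_0+p\sum_{j=u_0}^{B-1}e^{T(j)},\qquad \mathbb EC_\tau\ge1+R'p.$$
Now use (2).

(b) and (c). Fix a policy, and consider the $x'=x-B+1$ locations $0\le t\le x-B$. Call $t$ *sheltered* if there is a node in $(t-u_0,t]$. At most $u_0(N_x+1)$ of these locations are sheltered. Let $h_t$ be the sum of $T(t-i)$ over those of the last $n$ nodes in $[0,t]$ that satisfy $i\le t-u_0$.

Any measured link from beyond $t$ to $[0,t]$ ends at one of the last $n$ nodes in $[0,t]$. If $t$ is not sheltered, all links from those nodes to locations beyond $t$ are longer than $u_0$. They are also independent of the history up to $t$. So, with conditional probability $e^{-h_t}$, none is clear. In that case, call $t$ *blocked*.

The route from the last node in $[0,x]$ crosses every blocked location by a link of outage cost at least $R'$. One link crosses at most $B$ locations. With $\nu=\mathbb E(N_x+1)$, we obtain
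$$\mathbb E\,\mathrm{Cost}_x\ge\xi'\nu-\xi_{relay}+\frac{R'}B\sum_{t=0}^{x-B}\mathbb Ee^{-h_t}.$$
Part (b) follows from $h_t\le nT(u_0)$.

For (c), note that $\sum_t\mathbb Eh_t\le\nu\sum_{j\ge u_0}T(j)=:x'h$. By Jensen's inequality,
$$\mathbb E\,\mathrm{Cost}_x\ge\frac{x'}B\big(\beta h+R'e^{-h}\big)-\xi_{relay}.$$
Minimizing over real $h$ proves (c). □

**Proof of Theorem 5 and of the lower bound in Theorem 1.** Fix $R$, $\alpha>0$ and a small $\epsilon>0$. Take $P_1=\epsilon$, $\xi_{relay}=1-\epsilon$ and $\xi_{out}=R-1$. Choose $w_0$, and then $u_0$, so large that
$$\xi_{out}Q_{out}(1,P_1,w_0)\le\epsilon,\qquad Q_{out}(u,P_1,w_0)\ge1-\epsilon\quad\text{for }u>u_0.$$
Let $W=w_0B^\eta$ with probability $1-e^{-\alpha/B}$, and call the link clear in that case. Otherwise, let $W=w_0$. For large $B$, Lemma 3 applies with $R'=(1-\epsilon)(R-1)$ and $T(j)=\alpha(1-j/B)^+$.

An explore-forward agent can select the longest clear link, or length $1$ if there is none. This costs at most $1+\epsilon$ per hop. Its mean length is at least
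$$\sum_{j=0}^{B-1}\big(1-e^{-\alpha(1-j/B)}\big)\ge B\,\frac{\alpha-1+e^{-\alpha}}\alpha .$$
As $B\to\infty$, the sums in Lemma 3 satisfy $\sum e^{T(j)}\sim B(e^\alpha-1)/\alpha$ and $\sum T(j)\sim\alpha B/2$. Letting $B\to\infty$ and then $\epsilon\to0$, we obtain
$$
\begin{aligned}
\rho_1(R)&\ge(R-1)\frac{\alpha-1+e^{-\alpha}}{e^\alpha-1},\\
\rho_n(R)&\ge(R-1)e^{-n\alpha}\,\frac{\alpha-1+e^{-\alpha}}\alpha,\\
\rho_\infty(R)&\ge\frac{2(\alpha-1+e^{-\alpha})}{\alpha^2}\Big(1+\ln\frac{(R-1)\alpha}2\Big).
\end{aligned}
$$
Maximizing the first bound gives $\kappa(R-1)$. For the other two, use $\alpha-1+e^{-\alpha}\ge\alpha^2/2-\alpha^3/6$. With $\alpha=1/n$, the second bound is at least $(R-1)/(3en)\ge(R-1)/(9n)$. With $\alpha=1/\ln R$, the third is at least $\ln R-\ln\ln R-O(1)$. □

**Proof of Theorem 6.** These channels are on-off, so Theorem 3 gives the upper bound.

For the lower bounds, keep the cost parameters of the previous proof, and fix $\alpha\in(0,1)$. Let $\bar\Phi$ be the standard normal tail. For large $z$, take $B=\lceil\alpha/\bar\Phi(z)\rceil$, and let $\ln W$ be normal with mean $0$ and standard deviation $\eta z$. Choose $c$ so that a link of length $u$ has zero outage exactly when
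$$\ln W>\eta z^2+\eta\ln(u/B).$$
Call such a link clear. Its probability is $\bar\Phi\big(z+z^{-1}\ln(u/B)\big)$.

As $z\to\infty$, we have $\bar\Phi(z+r/z)/\bar\Phi(z)\to e^{-r}$ uniformly for bounded $r$. Hence $ua_u\to\alpha$ uniformly when $u/B$ is bounded away from zero. It follows that
$$T(\lfloor yB\rfloor)\to\alpha\ln(1/y)\quad\text{locally uniformly for }y\in(0,1].$$
In particular, the probability that a node has no clear outgoing link tends to $0$. Selecting the longest clear link therefore has mean cost $1+o(1)$ and mean length
$$(1+o(1))B\int_0^1(1-y^\alpha)\,dy=(1+o(1))\frac{B\alpha}{1+\alpha}.$$

Apply Lemma 3 with $R'=R-1$ and $u_0=\lfloor\epsilon B\rfloor$, where $\epsilon<1/R$. Its sums satisfy
$$\sum e^{T(j)}\le\frac{(1+o(1))B}{1-\alpha},\qquad \sum T(j)\le(1+o(1))\alpha B.$$
Let $z\to\infty$ and then $\epsilon\to0$. The restricted suprema for $n=1$ and $n=\infty$ are at least
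$$(R-1)\frac{\alpha(1-\alpha)}{1+\alpha}\qquad\text{and}\qquad\frac{1+\ln((R-1)\alpha)}{1+\alpha},$$
respectively. Take $\alpha=\sqrt2-1$ in the first and $\alpha=1/\ln R$ in the second. □
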